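# How Many Value Networks Are Needed for Efficient Exploration in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles of value networks explore well but are expensive to keep. Index sampling aims for the same effect with one or two networks driven by a random index. We prove that such compression is impossible in general. For a class of $2^p$ value functions with Bellman eluder dimension $d$, an ensemble of $d+1$ networks learns in polynomially many episodes. In the worst case, every agent that learns in $L$ episodes must retain as many bits as $\Omega(d/\log^2L)$ networks, for $L$ up to $2^{\Omega(p)}$. The bound allows any architecture, any index distribution, unlimited computation and unlimited training batches. It holds in deterministic, Bellman complete problems with two actions and low Bellman rank. If the agent keeps a permanent replay buffer, we show that it must instead retrain about $d/k$ times, where $k$ is its size in networks. Finally, we give a superpolynomial bound for tabular problems.

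## 1 Introduction

To explore efficiently, an agent needs some record of which value functions remain plausible. Ensemble methods keep this record explicitly, as a collection of networks (Osband et al. 2016; Lu and Van Roy 2017). Their cost grows with the size of the collection.

Tan, Xiong and Dwaracherla (2020) proposed replacing the ensemble by an indexed value function $Q_z=\nu+mz$. Their Parameterized Indexed Networks (PINs) learn one network for $\nu$ and one for $m$, and obtain different policies by varying $z$. Their regret bound concerns a tabular algorithm. The question behind the proposal is broader: can a few networks and a random index always do the work of an ensemble?

We show that they cannot, and we determine the worst-case number of networks up to logarithmic factors.

- With fewer than about $d/\log^2L$ networks, an agent can fail in all of its first $L$ episodes (Theorem 1). A plain ensemble of size $d+1$ suffices (Theorem 2).
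- With an unlimited replay buffer, an indexed model as large as $k$ networks needs $\Omega(d/(k\log L))$ rounds of training. A plain ensemble of size $k$ needs $O(p\lceil d/k\rceil)$ rounds for constant accuracy.
- A tabular problem with $N$ states per step can require $N^{1-o(1)}$ bits for polynomial-sample learning, although $Q^*$ is described by $\mathrm{polylog}(N)$ bits (Theorem 3).

In our model, fitting a network to any amount of data is free. The bounds therefore measure the cost of exploration alone.

## 2 Related Work

Hypermodels (Dwaracherla et al. 2020), epistemic neural networks (Osband et al. 2023) and bonuses obtained by regression on noise (Ash et al. 2022) all seek compact representations of uncertainty. In tabular problems, one scalar of randomness per episode suffices for near-optimal regret (Xiong et al. 2022). In linear MDPs, Zanette and Wainwright (2022) store policies in place of data and use $\widetilde O(d^3H^2)$ space. The closest lower bound on ensemble size that we know is due to Janz, Akhavan and Szepesvári (2026): linear ensemble sampling with at most $d/2$ members can have linear regret. That result concerns one algorithm.

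The complexity measures we use are Bellman rank (Jiang et al. 2017) and Bellman eluder dimension (Jin, Liu and Miryoosefi 2021). Our upper bounds adapt the OLIVE algorithm analyzed in those papers. Golowich, Moitra and Rohatgi (2024) separate exploration from prediction in running time, under a cryptographic assumption. Our separation concerns memory and is unconditional.

Raz (2016) proved exponential lower bounds for memory-bounded learning from a stream of examples. Such problems are easy in our model, because a training batch is not charged to memory. Our proof borrows three other ideas:

- guessing the memory at the start of a time interval (Borodin and Cook 1982);
- nesting levels so that progress on one requires repeated work on the previous one, as in pebbling (Lengauer and Tarjan 1982) and convex feasibility (Blanchard 2024);
- answering each guess with a counterexample (Angluin 1988).

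Theorem 3 adapts the method of Edmonds, Poon and Achlioptas (1999), who proved quasi-polynomial bounds for directed reachability on graph automata. We include a full proof because we need a short horizon, a succinct $Q^*$ and free batches. Theorem 1 is the main new result.

## 3 Analysis of Indexed Agents

### 3.1 Markov Decision Process Setup

An episode starts at a fixed state $x_0$ and has steps $h=0,\dots,H-1$. Rewards are nonnegative and their sum is at most $1$. Logarithms are in base 2.

The agent is given a class $\mathcal F$ of at most $2^p$ action-value functions $f=(f_0,\dots,f_{H-1})$ with values in $[0,1]$. A member of $\mathcal F$ takes $p$ bits to specify, and we call this amount of memory *one network*. As in a neural network, the parameters may be shared across steps. Let $\pi_f$ be the greedy policy of $f$, and put $V_{f,h}=\max_af_h(\cdot,a)$ and $V_{f,H}=0$.

**Assumption 1.** $Q^*\in\mathcal F$.

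The average Bellman error of $f$ under the policy of $g$ is
$$\mathcal E_h(f,g)=\mathbb E_{\pi_g}\big[f_h(x_h,a_h)-r_{h+1}-V_{f,h+1}(x_{h+1})\big].$$
Let $d_h(\epsilon)$ be the length of the longest sequence of pairs $(f^i,g^i)$ such that, for some $\epsilon'\ge\epsilon$ and all $i$,
$$|\mathcal E_h(f^i,g^i)|>\epsilon',\qquad\sum_{j<i}\mathcal E_h(f^i,g^j)^2\le\epsilon'^2.\tag{1}$$
We call $d(\epsilon)=\sum_hd_h(\epsilon)$ the *Bellman eluder dimension*. The usual definition takes the maximum over $h$. The two agree on the problems of Theorem 1.

The *Q-type Bellman rank* is the largest rank of the matrices $\mathcal E_h$. The *V-type* rank is defined in the same way, with $a_h$ chosen by $\pi_f$. The class is *Bellman complete* if the Bellman backup of every $V_{f,h+1}$ is the $h$-th component of a member of $\mathcal F$.

### 3.2 Agents of Bounded Size

**Definition 1.** An *agent of size $M$* has parameters $\sigma\in\{0,1\}^M$, a buffer of unlimited capacity, and a random seed $\omega$ of unlimited length.

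- In episode $l$, each action is an arbitrary function of $(\omega,l,\sigma)$ and the current episode so far.
- After the episode, the trajectory is added to the buffer.
- The agent then inspects $(\omega,l,\sigma)$ and the buffer. It may *train*, which replaces $\sigma$ by an arbitrary function of these.

The buffer is *temporary* if training empties it, and *permanent* if it is never emptied. A *round* is a maximal run of episodes with no training between them.

Indices of any dimension and frozen random prior networks are part of $\omega$, so they are free. Any algorithm that carries at most $M$ bits between episodes is an agent of size $M$ with a temporary buffer. This includes PINs with a bounded replay memory counted in $M$.

### 3.3 Lower Bound

**Theorem 1.** Let $k,D,p,d$ be positive integers with
$$p\ge512D,\qquad 2^{20}kD^2\le d\le2^{p/2}.$$
There are a class $\mathcal F$ of size $2^p$ and a family of deterministic MDPs, with two actions and $H=p+2$, such that in each MDP:

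- $Q^*\in\mathcal F$, the class is Bellman complete, and the optimal return is $1$;
- $d(\epsilon)\le d$ for all $\epsilon>0$, and both Bellman ranks are at most $7pd$.

Consider any agent of size $kp$ that either

**(a)** has a temporary buffer, or

**(b)** has a permanent buffer and uses at most $d/(2^{20}kD)$ rounds.

On some MDP of the family, with probability at least $0.9$, its return is $1/2$ in each of the first $2^D$ episodes.

Taking $D=\Theta(\log(dp))$ shows that polynomial sample complexity requires $\Omega(d/\log^2(dp))$ networks. Taking $D=\lfloor p/512\rfloor$ shows that an agent with at most $d/(4p^2)$ networks needs $|\mathcal F|^{\Omega(1)}$ episodes. Up to the constant in the exponent, this is no better than trying every member of $\mathcal F$.

*Proof sketch.* The full proof is in Appendix A.

**Guesses and refutations.** The first $p$ actions spell a guess $u$ for the true parameter $u^*$. After a wrong guess, the state displays a set that contains $u$ but not $u^*$. Every hypothesis in that set has a constant Bellman error on this trajectory. Only $O(d)$ different sets are ever displayed, which bounds the dimension.

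**Nested survivors.** The sets are arranged in $D$ levels of $4m$ random sets each, where $m=\Theta(kD)$. A set of level $j$ is displayed only if the guess avoids all earlier levels. If at most $2m$ distinct guesses reach level $j$ during a time interval, half of that level stays unseen in the interval. A memory of $kp$ bits is then too small to produce $m$ guesses that avoid the unseen half.

**Towards the lower bound.** Each level therefore halves the rate at which the agent produces distinct surviving guesses. In $2^D$ episodes at most $m$ of them survive all levels, which is too few to locate $u^*$. ∎

## 4 Ensembles Are Nearly Optimal

Both parts of Theorem 1 are nearly matched by agents that only play the greedy policies of stored networks.

**Theorem 2.** Let Assumption 1 hold, let $\epsilon,\delta\in(0,1)$, and let the integer $d\ge1$ be a known bound on $d(\epsilon/(4H))$. There are agents of the following two kinds that, with probability at least $1-\delta$, settle on an $\epsilon$-optimal policy within $\mathrm{poly}(d,H,p,1/\epsilon,\log(1/\delta))$ episodes.

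**(a)** An agent with a temporary buffer and size $(d+1)p+O(\log(2d))$.

**(b)** For any $k\ge1$, an agent with a permanent buffer and size $kp+O(\log(2d))$ that uses $O\big(\lceil d/k\rceil\,\epsilon^{-1}(p+\log\frac2{\epsilon\delta})\big)$ rounds.

The proof is in Appendix B.

## 5 Tabular Problems

The MDPs of Theorem 1 have exponentially many states. A superpolynomial bound remains when there are only $N$ states per step. In that case Bellman rank, eluder dimension and coverability are all $\widetilde O(N)$ per step.

**Theorem 3.** Fix $\eta\in(0,1)$. Let $N$ be sufficiently large and $\log^2N\le H\le N^{\eta/2}$. For every agent with a temporary buffer and size at most $N^{1-\eta}$, there is a deterministic MDP with two actions and at most $N$ states per step such that:

- the optimal return is $1$, and each $Q^*_h$ is zero or the indicator of one state-action pair;
- with probability at least $0.9$, the agent gets no reward in the first $N^{\eta\log(H)/40}$ episodes.

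Here one network takes only $O(H\log N)$ bits. The proof is in Appendix C.

The order $\log H$ of the exponent is optimal, by the recursion of Savitch (1970). To connect a reached state to a named later state, try each of the $N$ midpoints and recurse on both halves. This finds the reward in $N^{O(\log H)}$ episodes with $O(H+\log^2(NH))$ bits.

## 6 Conclusion

In the worst case, the number of networks needed for efficient exploration equals the Bellman eluder dimension up to logarithmic factors. A random index cannot reduce it. A smaller model must be supported by stored data and frequent retraining.

The hard problems are constructed ones, so the results do not contradict the success of PINs on benchmarks. They also do not rule out small agents for more structured classes, such as linear ones. We do not know whether the factor $\log^2L$ is necessary, or whether stochastic problems with small coverability admit an exponential lower bound.

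## References

Angluin, D. 1988. Queries and concept learning. *Machine Learning*.

Ash, J.; Zhang, C.; Goel, S.; Krishnamurthy, A.; Kakade, S. 2022. Anti-concentrated confidence bonuses for scalable exploration. *ICLR*.

Blanchard, M. 2024. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. *FOCS*.

Borodin, A.; Cook, S. 1982. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.*

Clarkson, K. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*.

Dwaracherla, V.; et al. 2020. Hypermodels for exploration. *ICLR*.

Edmonds, J.; Poon, C. K.; Achlioptas, D. 1999. Tight lower bounds for st-connectivity on the NNJAG model. *SIAM J. Comput.*

Golowich, N.; Moitra, A.; Rohatgi, D. 2024. Exploration is harder than prediction: cryptographically separating reinforcement learning from supervised learning. *FOCS*.

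Janz, D.; Akhavan, A.; Szepesvári, C. 2026. Sharp analysis of linear ensemble sampling. arXiv:2602.08026.

Jiang, N.; Krishnamurthy, A.; Agarwal, A.; Langford, J.; Schapire, R. 2017. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.

Jin, C.; Liu, Q.; Miryoosefi, S. 2021. Bellman eluder dimension: new rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*.

Lengauer, T.; Tarjan, R. 1982. Asymptotically tight bounds on time-space trade-offs in a pebble game. *JACM*.

Lu, X.; Van Roy, B. 2017. Ensemble sampling. *NeurIPS*.

Osband, I.; Blundell, C.; Pritzel, A.; Van Roy, B. 2016. Deep exploration via bootstrapped DQN. *NeurIPS*.

Osband, I.; et al. 2023. Epistemic neural networks. *NeurIPS*.

Raz, R. 2016. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*.

Savitch, W. 1970. Relationships between nondeterministic and deterministic tape complexities. *JCSS*.

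Tan, T.; Xiong, Z.; Dwaracherla, V. 2020. Parameterized indexed value function for efficient exploration in reinforcement learning. *AAAI*. arXiv:1912.10577.

Xiong, Z.; Shen, R.; Cui, Q.; Fazel, M.; Du, S. 2022. Near-optimal randomized exploration for tabular Markov decision processes. *NeurIPS*.

Zanette, A.; Wainwright, M. 2022. Stabilizing Q-learning with linear architectures for provably efficient learning. *ICML*.

## A Proof of Theorem 1

### A.1 Guesses and Refutations

Let $U=\{0,1\}^p$. We first choose unit vectors $c_u\in\mathbb R^{100p}$ with $|\langle c_g,c_u\rangle|\le1/6$ whenever $g\ne u$. Draw $v_1,\dots,v_{100p}$ independently and uniformly from $U$, and set
$$c_u=(100p)^{-1/2}\big((-1)^{\langle v_i,u\rangle}\big)_i.$$
By Hoeffding's inequality and a union bound over $g\oplus u$, the requirement fails with probability at most $2^{p+1}e^{-100p/72}<1$. Fix a successful choice, and put $s(g,u)=\frac34\langle c_g,c_u\rangle-\frac14$. Then
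$$s(u,u)=\tfrac12,\qquad-\tfrac38\le s(g,u)\le-\tfrac18\quad(g\ne u).\tag{2}$$

An MDP is specified by a target $u^*\in U$ and a map $u\mapsto C(u)\subseteq U$ satisfying
$$u\in C(u)\ \text{ for all }u,\qquad u^*\notin C(u)\ \text{ for }u\ne u^*,\qquad C(u^*)=\{u^*\}.\tag{3}$$

**Transitions.** At steps $h<p$, the state is the string of actions taken so far. The first $p$ actions form the *guess* $u$ and lead to the state $(u,C(u))$. At step $p$, action 1 keeps the state and action 0 leads to a state $\bot$.

**Value class.** For $g\in U$ and any pair $(u,C)$ with $u\in C$, put
$$q_g(u,C)=\tfrac12+\mathbf 1\{g\in C\}\,s(g,u).$$
Let $\mathcal F=\{f^g:g\in U\}$, where
$$\begin{aligned}
&f^g_h(x,a)=\tfrac12+\tfrac12\mathbf 1\{xa\text{ is a prefix of }g\}\qquad(h<p),\\
&f^g_p((u,C),0)=f^g_{p+1}(\bot,\cdot)=\tfrac12,\\
&f^g_p((u,C),1)=f^g_{p+1}((u,C),\cdot)=q_g(u,C).
\end{aligned}$$
This class does not depend on $u^*$ or on the map $C(\cdot)$.

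**Rewards.** The only reward is paid at step $p+1$, and it equals $f^{u^*}_{p+1}$. By (3), every episode with a wrong guess returns $1/2$. Guessing $u^*$ and then taking action 1 returns $1$.

**Lemma 1.** Suppose that (3) holds and that $C(\cdot)$ takes at most $J$ values. Then $Q^*=f^{u^*}$, the class is Bellman complete, $d(\epsilon)\le16J$ for all $\epsilon>0$, and both Bellman ranks are at most $101pJ$.

*Proof.* By (2), $\max\{\frac12,q_g(u,C)\}=\frac12+\frac12\mathbf 1\{g=u\}$ whenever $u\in C$. Hence $f^g_h$ is exactly the backup of $f^g_{h+1}$, for every $g$ and every $h\le p$. The backup at the last step is the reward $f^{u^*}_{p+1}$. This proves completeness and $Q^*=f^{u^*}$. It also shows that all Bellman errors vanish before the last step.

The policy of $f^u$ guesses $u$ and then takes action 1. Therefore
$$\mathcal E_{p+1}(f^g,f^u)=\begin{cases}\mathbf 1\{g\in C(u)\}\,s(g,u),&u\ne u^*,\\-\frac12\mathbf 1\{g\ne u^*\},&u=u^*.\end{cases}\tag{4}$$
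The last action is irrelevant, so the Q-type and V-type matrices coincide. The columns $u$ that share a value of $C(u)$ have rank at most $100p+1$. Summing over the values gives the rank bound.

Now consider a nonempty sequence satisfying (1). All entries of (4) have magnitude at most $1/2$, so $\epsilon'<1/2$. The policy of $f^{u^*}$ appears at most once, because (1) forbids repeating a policy. Suppose that some pair is $(f^g,f^u)$ with $u\ne u^*$. Its error is nonzero, so $g\in C(u)$. By (2), each earlier policy that displays the same set contributes at least $1/64$ to the sum in (1). There are thus fewer than 16 such policies, and each set accounts for at most 16 terms. ∎

### A.2 Nested Survivors

Put $M=kp$, $L=2^D$ and $n=\lfloor p/(64D)\rfloor\ge8$. Let $m$ be the smallest power of two with $nm\ge2M$. Since $64D\le p/n<128D$,
$$128kD\le m<512kD.$$
Let $P$ be the power of two in $(d/128,\,d/64]$. The *tag* of $u$ is its first $\log P$ bits.

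Identify $U$ with the field of order $2^p$. A *random cell* is the set of $u$ for which the first $\log(m/2)$ bits of $\alpha u+\beta$ vanish, where $\alpha$ and $\beta$ are independent and uniform. Each $u$ belongs to a random cell with probability $2/m$, and these events are pairwise independent.

For $1\le j\le D$ and $1\le i\le4m$, let $C_{j,i}$ be a union of $n$ random cells, with all cells independent. For a fixed set $B$ of size $m$, the number of its points in one cell has mean 2 and variance at most 2. Chebyshev's inequality shows that the cell misses $B$ with probability at most $1/2$. Hence
$$\mathbb P(C_{j,i}\cap B=\emptyset)\le2^{-n}.\tag{5}$$

Let $S_0=U$ and $S_j=S_{j-1}\setminus\bigcup_iC_{j,i}$. Draw a tag $t^*$ uniformly and independently. Let $u^*$ be the first element of $S_D$ with tag $t^*$, if there is one.

Each $u$ lies in $S_D$ with probability
$$(1-2/m)^{4mnD}\ge2^{-16nD}\ge2^{-p/4},$$
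and these events are pairwise independent. At least $2^{p/2}$ strings have tag $t^*$. By Chebyshev's inequality,
$$\mathbb P(u^*\text{ does not exist})\le2^{-p/4}.\tag{6}$$

When $u^*$ exists, define $C(u)$ by the first rule that applies.

1. If $u\notin S_D$, take the first $C_{j,i}$ that contains $u$, in lexicographic order of $(j,i)$.
2. If the tag of $u$ is not $t^*$, take the set of all strings with the same tag as $u$.
3. Take $U\setminus\{u^*\}$ if $u\ne u^*$, and $\{u^*\}$ otherwise.

The family in Theorem 1 consists of all MDPs obtained in this way. Condition (3) holds, and the number of sets is
$$J\le4mD+P+1\le\frac d{512}+\frac d{64}+1\le\frac d{16}.$$
Lemma 1 now gives all the structural claims of the theorem.

A displayed set is described by its field elements, by a tag or by $u^*$. States therefore take $O(p^2)$ bits, and each $f^g$ is computed by a circuit of size $\mathrm{poly}(p)$.

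### A.3 Replicas

A *replica* is a deterministic learner with unlimited memory that starts with no observations and plays at most $L$ episodes. The next lemma is the only place where the size of the agent enters. It holds for all $M$ and $L$.

**Lemma 2.** Fix an agent of size $M$ and its seed. There is a family $\mathcal R$ of at most $4^ML^2$ replicas such that, in every deterministic environment:

- if the buffer is temporary, the agent's play on any interval of $\{1,\dots,L\}$ is an initial segment of the run of some replica in $\mathcal R$;
- if the buffer is permanent, the same holds for every such interval that lies within one round.

*Proof.* Take one replica for each choice of $1\le l<l'\le L+1$ and $\sigma,\sigma'\in\{0,1\}^M$. It acts as the agent would with parameters $\sigma$ in episodes $l,\dots,l'-1$. It then simulates the agent from episode $l'$, with parameters $\sigma'$ and an empty buffer.

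Given an interval that starts at $l$, let $\sigma$ be the actual parameters in episode $l$. For a temporary buffer, let $l'$ be the start of the next round and $\sigma'$ its parameters. If there is no next round, or the buffer is permanent, take $l'=L+1$. ∎

### A.4 Towards the Lower Bound

Define the *null environment* by using rule 1 for $u\notin S_D$, displaying the tag class of every $u\in S_D$, and always paying $1/2$. It does not depend on $t^*$. It agrees with the true MDP on every guess except the members of $S_D$ with tag $t^*$.

For a sequence of episodes $I$, let $N_j(I)$ be the number of distinct guesses in $I$ that belong to $S_j$. The following lemma is proved in Section A.5.

**Lemma 3.** Fix a replica and a level $j\in\{1,\dots,D\}$. With probability at least $1-2^{4m-2nm}$, every initial segment $I$ of its run in the null environment satisfies
$$N_{j-1}(I)\le2m\ \Longrightarrow\ N_j(I)<m.\tag{7}$$

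*Proof of Theorem 1.* Fix the seed. Take a union bound in Lemma 3 over all levels and all replicas of Lemma 2. The logarithm of the failure probability is at most
$$2M+2D+\log D+4m-2nm\le(5-n)m\le-3m.$$
Here we used $2M\le nm$, $m\ge128D$ and $n\ge8$. Assume that no failure occurs, and run the agent for $L$ episodes in the null environment.

In case (a), call every interval of episodes *admissible*. In case (b), call an interval admissible if it lies within one round. By Lemma 2, implication (7) holds on every admissible interval. We claim that
$$N_j(I)\le m\quad\text{for every admissible }I\text{ with }|I|\le2^jm.$$
This is immediate for $j=0$. For $j\ge1$, split $I$ into two admissible intervals of length at most $2^{j-1}m$. The induction hypothesis gives $N_{j-1}(I)\le2m$, and (7) proves the claim.

Let $R=1$ in case (a), and let $R$ be the bound on the number of rounds in case (b). In both cases $R\le d/(2^{20}kD)$. The $L=2^D$ episodes split into at most $R$ admissible intervals. They therefore contain at most $Rm$ distinct guesses from $S_D$. The null run is independent of $t^*$, so one of these guesses has tag $t^*$ with probability at most
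$$\frac{Rm}P\le\frac{2^{16}RkD}d\le\frac1{16}.$$
If none has tag $t^*$, the true run equals the null run and every return is $1/2$.

Finally, average over the seed and condition on the existence of $u^*$. By (6), some return differs from $1/2$ with probability at most
$$\frac{1/16+2^{-3m}}{1-2^{-p/4}}<0.1.$$
The same bound therefore holds for some fixed MDP in the family. ∎

### A.5 Proof of Lemma 3

Condition on the sets of all levels other than $j$. This fixes $S_{j-1}$.

For each $A\subseteq\{1,\dots,4m\}$ with $|A|=2m$, consider the null environment built without the sets $C_{j,i}$, $i\notin A$. Run the replica in it. Let $B_A$ consist of its first $m$ distinct guesses in
$$S_{j-1}\setminus\bigcup_{i\in A}C_{j,i},$$
if it makes that many. Both the existence and the value of $B_A$ are independent of the $2m$ omitted sets. By (5),
$$\mathbb P(B_A\text{ exists and }B_A\subseteq S_j)\le2^{-2nm}.\tag{8}$$

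Suppose that an initial segment $I$ of the original run violates (7). A set of level $j$ is displayed only in response to a guess in $S_{j-1}$, and the guess determines the set. So at most $2m$ sets of level $j$ are displayed during $I$. Choose $A$ to contain their indices.

Omitting the other sets of level $j$ changes none of the answers given during $I$. By induction over episodes, the modified run coincides with the original run on $I$. Moreover, every guess of $I$ in $S_{j-1}\setminus S_j$ belongs to a set indexed by $A$, namely the one displayed for it. The guesses of $I$ in $S_{j-1}\setminus\bigcup_{i\in A}C_{j,i}$ are therefore exactly those in $S_j$.

There are at least $m$ distinct such guesses, so $B_A$ exists and lies in $S_j$. A union bound in (8) over the at most $2^{4m}$ choices of $A$ completes the proof. ∎

## B Proof of Theorem 2

Put $\epsilon_0=\epsilon/(4H)$ and $\tau=\epsilon_0/(2\sqrt d)$. Call $g$ *bad* if $\max_h|\mathcal E_h(g,g)|>\epsilon_0$.

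**Lemma 4.** If $g^1,\dots,g^t$ are bad and $|\mathcal E_h(g^i,g^j)|\le2\tau$ for all $j<i$ and all $h$, then $t\le d$.

*Proof.* Assign each $i$ to a step at which the error of $g^i$ exceeds $\epsilon_0$. Suppose that step $h$ receives more than $d_h(\epsilon_0)$ indices. The first $d_h(\epsilon_0)+1$ of the corresponding pairs $(g^i,g^i)$ satisfy (1), since $4\tau^2d_h(\epsilon_0)\le\epsilon_0^2$. This is a contradiction. ∎

To *test* $g$, play $\pi_g$ for a batch of episodes and estimate $\mathcal E_h(f,g)$ for all $f$ and $h$. Both agents below make polynomially many tests. By Hoeffding's inequality, batches of polynomial size make all estimates accurate to $\tau$, with probability at least $1-\delta/2$.

A test of $g$ *rejects* $f$ if some estimate of $|\mathcal E_h(f,g)|$ exceeds $\tau$. It *accepts* $g$ if all estimates of $|\mathcal E_h(g,g)|$ are at most $\epsilon_0+\tau$. Accurate tests never reject $Q^*$, and they accept every $g$ that is not bad. By telescoping, an accepted $g$ satisfies
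$$V_{g,0}(x_0)-V^{\pi_g}(x_0)=\sum_h\mathcal E_h(g,g)\le H(\epsilon_0+2\tau)\le\epsilon/2.\tag{9}$$
Each agent settles on the first network it accepts.

**Part (a).** This is OLIVE with its data collected afresh in every round. The parameters hold a list of networks, initially a maximizer of $V_{f,0}(x_0)$. A round tests every member of the list. If none is accepted, training appends a maximizer of $V_{f,0}(x_0)$ among the functions that this round did not reject.

Suppose that the tests are accurate. Every listed $g$ then has $V_{g,0}(x_0)\ge V^*(x_0)$. By Lemma 4, some member is accepted by the time the list has length $d+1$. By (9), its policy is $\epsilon$-optimal.

**Part (b).** Use the thresholds $v=1,1-\epsilon/2,\dots$, ending with the first nonpositive one. There are at most $4/\epsilon$ of them. At threshold $v$, let $G$ be the set of functions with $V_{f,0}(x_0)\ge v$ that have not been rejected so far.

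A *phase* draws $4d$ independent uniform members of $G$ and tests them, $k$ per round. The trainer can reconstruct $G$ and the draws from the permanent buffer and the seed. The agent moves to the next threshold when $G$ is empty, or after $p+\lceil\log(8/(\epsilon\delta))\rceil$ phases. This gives the stated number of rounds.

We bound the progress of a phase by symmetry, as in Clarkson (1995). Among $4d+1$ independent draws, call $g^i$ *isolated* if it is bad and $|\mathcal E_h(g^i,g^j)|\le2\tau$ for all $j\ne i$ and all $h$. By Lemma 4 at most $d$ draws are isolated. Hence the last draw is isolated with probability at most $1/4$. This bounds the expected fraction of $G$ that is bad and survives an accurate phase.

Let $\gamma$ be the fraction of $G$ that is not bad. An accurate phase ends without acceptance only if its first draw is bad, which has probability $1-\gamma$. Let $Y=|G|$ as long as all tests have been accurate and nothing has been accepted, and let $Y=0$ afterwards. One phase multiplies $Y$, in conditional expectation, by at most
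$$\tfrac14+\gamma(1-\gamma)\le\tfrac12.$$
Each threshold therefore ends with $Y=0$, except with probability $\epsilon\delta/8$.

With probability at least $1-\delta$, this happens at every threshold and all tests are accurate. At the first threshold $v\le V^*(x_0)$, the set $G$ always contains $Q^*$. So some $g$ is accepted at that threshold or earlier. It has $V_{g,0}(x_0)\ge V^*(x_0)-\epsilon/2$, and (9) completes the proof. ∎

## C Proof of Theorem 3

This appendix uses its own parameters. Let $r$ be the largest power of two that is at most $N^{\eta/10}$, and let $m$ be the smallest power of two that is at least $4N^{1-\eta}$. Put
$$q=\frac{rm}{64},\qquad w_0=r^3m,\qquad D=\Big\lfloor\log\frac H{2\log N}\Big\rfloor,\qquad L=(r/64)^D.$$
For large $N$ we have $r\ge128$ and $D\ge\frac13\log H$, and consequently $L\ge N^{\eta\log(H)/40}$.

### C.1 Channels

A *channel of width $w$* is a layered deterministic system with $w$ entries and $w$ exits. From entry $i$, exactly one action sequence reaches an exit, and it reaches exit $i$. All other sequences end in an absorbing sink.

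A channel of level 0 has length zero. A channel $X$ of level $j+1$ and width $w$ has four consecutive parts.

1. A channel $X'$ of level $j$ and width $w$.
2. A binary tree with $r$ leaves at each exit of $X'$.
3. A channel $X''$ of level $j$ and width $2w$.
4. One final step.

A uniformly random bijection assigns $w$ *live* identities and $w$ *decoy* identities to the entries of $X''$. In tree $i$, one uniformly random leaf is identified with the entry of live identity $i$. Each other leaf is identified with the entry of an independent uniform decoy identity. In the final step, action 0 at the exit of $X''$ with live identity $i$ leads to exit $i$ of $X$. Every other move in that step leads to the sink. All random choices are independent.

The MDP begins with a binary tree that selects an entry of a channel of level $D$ and width $w_0$. Action 0 at one uniformly random exit pays $1$. The remaining steps are spent in the sink.

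Each step has at most $2^Dw_0r+1\le8N^{1-\eta/10}+1\le N$ states. The number of steps used is $\log w_0+(2^D-1)(\log r+1)+1\le H$. Every noninitial state on the rewarding path has a single incoming state-action pair. Hence each $Q^*_h$ has the stated form.

### C.2 Towards the Lower Bound

Work in the environment with the reward removed. Let $N_X(I)$ be the number of distinct exits of $X$ reached during the episodes $I$.

**Lemma 5.** Fix a replica and a channel $X$ of positive level. With probability at least $1-2^{1-m}$, every initial segment $I$ of the replica's run satisfies
$$N_{X'}(I)\le q\ \text{ and }\ N_{X''}(I)\le q\ \Longrightarrow\ N_X(I)<m.$$

*Proof of Theorem 3.* Fix the seed. Apply Lemma 5 to all replicas of Lemma 2 and to the fewer than $2^D$ channels of positive level. Since $M\le m/4$ and $\log L=O(\log^2N)$, the total failure probability is at most $2^D4^ML^22^{1-m}=o(1)$.

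Suppose that no failure occurs. We claim that a channel $X$ of level $j$ has $N_X(I)\le m$ on every interval with $|I|\le m(r/64)^j$. This is immediate for $j=0$. For the induction step, split $I$ into $r/64$ pieces. The induction hypothesis gives $N_{X'}(I)\le q$ and $N_{X''}(I)\le q$, and Lemma 5 applies.

In $L$ episodes the agent thus reaches at most $m$ exits of the outermost channel. The rewarding exit is among them with probability at most $m/w_0=o(1)$. Otherwise the runs with and without the reward coincide. Averaging over the seed gives a fixed MDP with the claimed property. ∎

### C.3 Proof of Lemma 5

Condition on all randomness except the bijection and the leaf assignments of $X$. The replica's run can be simulated with two kinds of queries.

- When it first reaches exit $i$ of $X'$, *open* tree $i$: reveal the entries of $X''$ at all $r$ leaves.
- When it first reaches an exit of $X''$, *check* the corresponding entry: reveal its live identity, or that it is a decoy.

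Every checked entry occurs in an opened tree. Every distinct exit of $X$ that is reached requires its own live check. Stop the simulation before it exceeds $q$ queries of either kind. It suffices to bound the probability of at least $m$ live checks.

The opened trees involve at most $qr$ draws of decoy identities. Each draw repeats an earlier one with conditional probability at most $qr/w_0$. The probability of at least $q$ repeats is therefore at most
$$\binom{qr}q\Big(\frac{qr}{w_0}\Big)^q\le\Big(\frac e{64}\Big)^q\le2^{-m}.$$

Call an opened leaf *resolved* if its entry has been checked or occurs at another opened leaf. With fewer than $q$ repeats, at most $3q$ leaves are ever resolved. At most $6q/r<m/2$ trees then ever have $r/2$ or more resolved leaves. Each tree yields at most one live check, so these trees yield fewer than $m/2$.

Consider a tree whose live leaf has not been checked. Given the answers so far, that leaf is uniform among the unresolved leaves of the tree. Indeed, take the live leaf and another unresolved leaf, exchange their identities, and exchange the entries assigned to those two identities. This is a probability-preserving bijection that changes no earlier answer.

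A check of an unresolved leaf, in a tree with fewer than $r/2$ resolved leaves, is therefore live with conditional probability at most $2/r$. An entry that occurs at two leaves is never live. The probability of at least $m/2$ live checks in such trees is at most
$$\binom q{m/2}\Big(\frac2r\Big)^{m/2}\le\Big(\frac e{16}\Big)^{m/2}\le2^{-m}.$$
Outside these two events there are fewer than $m$ live checks. ∎
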